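# Emissions under a Pollution Cost Can Oscillate Exponentially Often in Strategic Electricity Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how equilibrium emissions depend on the pollution cost in the electricity auction with resistance losses of Brotcorne, Guillot, Jofré and Vera. We construct markets with one technology per node, ample capacities and only two polluting plants. For every pollution cost they have a unique pure equilibrium outcome, which varies continuously. On a fixed small interval of pollution costs, their emissions approximate any nonnegative continuous function below a fixed small height. With $N$ nodes, emissions can appear and vanish $2^{\Omega(N)}$ times, and the least pollution cost that meets an emissions target is NP-hard to approximate within a factor $2^{cN}$, for some $c>0$. We also determine how much a higher pollution cost can harm an emission-free market with one technology per node and ample capacities. In the limit where all prices are close to the lowest production cost, clean plants can lose half of the demand, and no more.

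## 1 Introduction

A regulator who puts a price on emissions expects pollution to fall as that price rises. When generators' offers are fixed this is correct, and the least sufficient price can be located by bisection. In a liberalized market, however, generators revise their offers when the price changes. The regulator then faces the emissions of the resulting equilibrium.

Brotcorne, Guillot, Jofré and Vera [1] study this situation in a nodal auction with quadratic losses, extending the model of Escobar and Jofré [6]. In their experiments a pollution cost is well behaved: no multiple equilibria are observed, prices move continuously, and emissions fall. They propose to characterize when continuity holds, with the aim of computing, in larger markets, the breakpoints at which the generation mix switches [1, §5.2.2]. They also suggest choosing a cost that triggers the switch without raising prices too far [1, §5.2.4]. We show that in general networks, uniqueness and continuity are not enough to locate the changes in the generation mix, or to choose such a cost, efficiently.

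It is known that a tax can increase pollution under imperfect competition. Levin [9] showed this for Cournot oligopoly, Downward [5] for Cournot generators on a congested network, and Leslie [8] for an electricity market with a dominant firm. On the computational side, Sugishita and Carvalho [11] proved that bilevel linear and bilevel pricing problems are NP-complete with a single upper-level variable. Their follower is a linear program designed for the reduction. Here the dispatch problem has a prescribed form and, by itself, responds monotonically to the tax. We know of no earlier result on which emission curves strategic bidding can produce, or on the complexity of choosing a uniform pollution cost in this auction.

All our results concern pure equilibria of markets with one technology per node, ample capacities and a slack pollution limit. We first construct *circuit markets*, whose equilibrium outcome is unique and continuous in the pollution cost and evaluates a given piecewise linear circuit (Theorem 3.5). They satisfy the standing assumptions of [1], and their losses and markups can be arbitrarily small. We then draw three consequences.

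- Emission curves approximate every continuous function from a fixed interval $[0,\bar\Lambda]$ to $[0,\kappa]$, where $\kappa$ is a fixed share of demand (Theorem 4.2). This is in the spirit of the Sonnenschein–Mantel–Debreu theorem [4].
- A polluting plant can enter and leave the dispatch exponentially many times (Theorem 4.3).
- It is NP-hard to approximate the least sufficient pollution cost, or to decide whether a pollution cost can create emissions in a clean market (Theorem 4.4).

The constants $\bar\Lambda$ and $\kappa=10^{-5}$ are small, and we have not optimized them. A single rebound can be much larger. We show that clean plants serving all the demand can lose almost half of it to a tax increase, and that one half is the exact limit when prices are close to the lowest production cost (Theorem 5.1 and Example 5.2).

The mechanism is limit pricing. A clean plant bids just low enough to keep a neighbouring rival out of the dispatch. If several plants share that rival, a higher bid by one forces a lower bid by another. Cumbul and Virág [2] identified this effect in Bertrand games, where it leads to a continuum of equilibria. Our main work is to remove that multiplicity while still letting a small part of the network control a large one. Using players as arithmetic gates is a standard idea in equilibrium complexity [3].

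Section 2 recalls the model. Section 3 constructs circuit markets and determines their equilibria. Section 4 derives the consequences for sensitivity analysis, Section 5 bounds the size of a rebound, and Section 6 concludes.

## 2 Electrical market model

We use the model of [1] with one technology. The network is a connected graph with $N\ge2$ nodes. The line between neighbours $n\sim m$ has resistance $r_{nm}>0$ and carries a flow $f_{nm}=-f_{mn}$ from $n$ to $m$. Node $n$ has demand $d_n\ge0$, and $D=\sum_n d_n>0$.

The agent at $n$ owns a plant with true cost $\hat\alpha_n>0$ and pollution factor $z_n\ge0$. The plant is *clean* if $z_n=0$. The agent bids $\alpha_n\in[\hat\alpha_n,\bar\alpha]$, where $\bar\alpha>\max_n\hat\alpha_n$. Given the pollution cost $\Lambda\ge0$, its net bid and net cost are
$$b_n=\alpha_n+\Lambda z_n,\qquad c_n=\hat\alpha_n+\Lambda z_n .$$
The Independent System Operator (ISO) solves
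$$
\begin{aligned}
\min_{q,f}\ \sum_n b_nq_n\quad\text{s.t.}\quad
& d_n+\sum_{m\sim n}\Big(f_{nm}+\frac{r_{nm}}2f_{nm}^2\Big)\le q_n\quad\forall n,\\
& \sum_n z_nq_n\le\bar L,\qquad 0\le q_n\le\bar q_n\quad\forall n.
\end{aligned}\tag{1}
$$
The multipliers $\lambda_n$ of the balance constraints are the nodal prices, and $\zeta$ is the multiplier of the pollution limit. Agent $n$ earns $(\lambda_n-c_n-\zeta z_n)q_n$. It is *dispatched* if $q_n>0$ and *idle* otherwise. An *equilibrium* is a pure Nash equilibrium in the bids, and its *outcome* is $(q,f,\lambda)$.

Throughout, capacities are *ample* and the limit is slack, meaning that
$$\bar q_n>d_n+\sum_{m\sim n}\frac3{2r_{nm}},\qquad \bar L>\sum_n z_n\bar q_n. \tag{2}$$
Slater's condition then holds. Uniqueness of the ISO response is studied in [1, §3]. We prove the version we need directly, together with a comparison principle. For positive prices let
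$$Q_n(\lambda)=d_n+\sum_{m\sim n}\frac1{2r_{nm}}\left(\frac{4\lambda_m^2}{(\lambda_n+\lambda_m)^2}-1\right).$$
This is a strictly increasing function of the ratios $\lambda_m/\lambda_n$, $m\sim n$.

**Proposition 2.1 (ISO response).** *For every positive vector $b$, problem (1) has a unique primal-dual solution. It has $\zeta=0$ and $q_n=Q_n(\lambda)$, where $\lambda$ is the unique positive solution of*
$$\lambda_n\le b_n,\qquad Q_n(\lambda)\ge0,\qquad (b_n-\lambda_n)Q_n(\lambda)=0\qquad\forall n. \tag{3}$$
*The map $b\mapsto\lambda$ is nondecreasing and locally Lipschitz, and $\min_n\lambda_n\ge\min_n b_n$.*

*Proof.* A KKT point exists by compactness and Slater's condition. Stationarity in the flows reads
$$\lambda_n(1+r_{nm}f_{nm})=\lambda_m(1-r_{nm}f_{nm}).$$
Let $U$ be the set of nodes with zero price. Stationarity in $q$ shows that they are idle, so $U$ is not the whole network. Every line leaving $U$ carries the outward flow $1/r_{nm}$. If $U$ were nonempty, the sum of its balance constraints would be violated.

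Hence all prices are positive, the balance constraints are tight, and $r_{nm}f_{nm}=(\lambda_m-\lambda_n)/(\lambda_m+\lambda_n)$. This gives $q_n=Q_n(\lambda)$. By (2), the capacities and the limit are slack, so the KKT system reduces to (3).

Let $\lambda,\lambda'$ solve (3) for $b\le b'$, and suppose that $\max_n\lambda_n/\lambda'_n>1$. At a maximizer $n$ we have $\lambda'_n<\lambda_n\le b'_n$, and therefore
$$0\le Q_n(\lambda)\le Q_n(\lambda')=0 .$$
Equality forces every neighbour of $n$ to be a maximizer too. By connectedness all productions at $\lambda'$ vanish, which contradicts $D>0$. This proves monotonicity and uniqueness.

Scaling $b$ scales $\lambda$ by the same factor. With monotonicity, this makes $\log b\mapsto\log\lambda$ nonexpansive in the maximum norm. Finally, a constant vector $b$ has the solution $\lambda=b$, which gives the lower bound. ∎

**Proposition 2.2 (Idle plants).** *At an equilibrium, every idle plant satisfies $\lambda_n\le c_n$.*

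*Proof.* Otherwise let it choose a net bid in $(c_n,\lambda_n)$. If it remained idle, the new prices would be a second solution of (3) for the original bids. So it is dispatched and earns a positive utility. ∎

*Remark 1 (Fixed bids).* The feasible set of (1) does not depend on $\Lambda$. For fixed $\alpha$, adding the optimality inequalities at $\Lambda$ and $\Lambda'$ gives $(\Lambda'-\Lambda)\sum_n z_n(q'_n-q_n)\le0$. Every increase of emissions below is thus due to strategic bidding.

## 3 Uniqueness of equilibria in circuit markets

We first choose units in which the flow equations are nearly linear. We then describe the markets and determine their equilibria through three propositions, which lead to Theorem 3.5.

### 3.1 Rescaled units

Fix a rational $\delta\in(0,10^{-6}]$ and put $\theta=400\delta$. Write
$$\lambda=1+\delta p,\qquad \Lambda=\delta t,\qquad r_{nm}=\frac{\delta}{2g_{nm}},$$
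and call $g_{nm}$ the *conductance* of the line. In Sections 3 and 4, bids and costs are measured on the same scale as $p$. Utilities are then proportional to $(p_n-c_n)q_n$, and
$$q_n=d_n+\sum_{m\sim n}g_{nm}F(p_n,p_m),\qquad F(p,p')=\frac1\delta\left(\frac{4\lambda'^2}{(\lambda+\lambda')^2}-1\right).$$
We have $F(p,p)=0$, $-\partial_1F=8\lambda'^2/(\lambda+\lambda')^3$ and $\partial_2F=8\lambda\lambda'/(\lambda+\lambda')^3$. Hence, for $p,p'\in[0,125]$,
$$1-\theta\le-\partial_1F\le1+\theta,\qquad 1-\theta\le\partial_2F\le1. \tag{4}$$

**Proposition 3.1 (Pricing over one line).** *Let $0\le c<p'\le125$. The function $p\mapsto(p-c)F(p,p')$, for $p\ge c$, strictly increases up to a point $p^*\in(c,p')$ and then strictly decreases. The quantity $Y(c,p')=F(p^*,p')$ is strictly increasing in $p'$. It lies between $1-\theta$ and $1+\theta$ times each of the numbers $p^*-c$, $p'-p^*$ and $(p'-c)/2$. Extended by $Y=0$ for $p'\le c$, it is continuous.*

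*Proof.* Put $u=\lambda/\lambda'$, $\gamma=(1+\delta c)/\lambda'$ and $h(u)=(u-1)/2+(1+u)^3/8$. The derivative of the function is
$$\frac{8\,(\gamma-h(u))}{\delta(1+u)^3}.$$
The function vanishes at $c$ and $p'$, and $h$ is strictly increasing with $h(1)=1$. So the maximizer is given by $u=h^{-1}(\gamma)$, and $\delta Y=4/(1+u)^2-1$. Continuity and monotonicity follow. The bounds follow from (4), the condition $Y=-(p^*-c)\,\partial_1F$, and averaging. ∎

### 3.2 Circuit markets

A *circuit* consists of gates $i=1,\dots,s$, with constants $\beta_i\in[0,1]$ and weights $w_{ij}\ge0$ for $0\le j<i$, such that $0<\sum_jw_{ij}\le2$. From an input $x_0\in[0,1]$ it computes
$$x_i=\Big(\beta_i-\sum_{j<i}w_{ij}x_j\Big)_+\in[0,1], \tag{5}$$
and its output is $\varphi(x_0)=x_s$. The circuit is *sized* if it comes with numbers $g_0,\dots,g_s>0$ such that
$$\sum_{k>i}w_{ki}g_k\le2g_i\quad\text{and}\quad \sum_{k>i}w_{ki}^2g_k\le\frac{g_i}{12}\quad\forall i,\qquad\quad \sum_ig_i\le3g_s. \tag{6}$$

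Set $M=120$, $R=1.01$ and $\beta_0=1$. The *circuit market* of a sized circuit has three nodes $P_i,A_i,A'_i$ for each $i=0,\dots,s$, and one further node $B$. The bid cap is $M+1$, and the remaining data are as follows.

| Node | Role | True cost | Pollution factor | Demand |
|---|---|---|---|---|
| $P_i$ | incumbent | $0$ | $0$ | $M\rho_i$ |
| $A_i$ | reserve of $P_i$ | $M$ | $2$ if $i=0$, else $0$ | $\beta_ig_i$ |
| $A'_i$ | reserve of $P_i$ | $M$ | $0$ | $0$ |
| $B$ | emitter | $M-1$ | $1$ | $0$ |

There are three kinds of lines:

- $P_i$ is joined to each of its two reserves with conductance $g_i$.
- $P_j$ is joined to $A_i$ with conductance $w_{ij}g_i$ whenever $w_{ij}>0$.
- $P_s$ is joined to $B$ with conductance $g_B$.

We call the reserves and $B$ *rivals*, so that every line joins an incumbent to a rival. For a rival $a$, let $g_{ia}$ be the conductance of its line to $P_i$, and let $G_a=\sum_ig_{ia}$. Define
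$$\Delta_{ia}=\frac{g_{ia}^2}{G_a},\qquad S_i=\sum_a(g_{ia}-\Delta_{ia}),\qquad \rho_i=S_i+\frac{g_i}5 .$$
The two reserves of $P_i$ have $\Delta_{ia}\ge g_i/3$. A rival with only one line contributes nothing to $S_i$, so the demands do not depend on $g_B$. By (6), $g_i/5\le\rho_i<3g_i$, and hence $D\le3(3M+1)g_s=1083\,g_s$.

We scale all the $g_i$ so that $D=1$, and take $g_B=5\cdot10^{-5}\le g_s/12$. For every $i$ we then have
$$\sum_ag_{ia}\le4g_i,\qquad \sum_{a\notin\{A_i,A_i'\}}\Delta_{ia}\le\frac{g_i}{12}. \tag{7}$$
Capacities and the limit are chosen as in (2). The network is connected. It also satisfies the competitiveness condition $d_n<\sum_{m\sim n}1/(2r_{nm})$ of [1], because $1/(2r_{nm})=g_{nm}/\delta$.

### 3.3 Equilibrium analysis

Write $p_i$ and $q_i$ for the price and production of $P_i$. The *import price* $\pi_a$ of a rival is the price at which it produces nothing:
$$d_a+\sum_ig_{ia}F(\pi_a,p_i)=0 .$$
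It is strictly increasing in each neighbouring price. Since $0\le d_a\le G_a$, (4) gives
$$\min_ip_i\le\pi_a\le\max_ip_i+R. \tag{8}$$
We also have $\pi_{A'_i}=p_i$ and $\pi_B=p_s$. Condition (3) at a rival says that $p_a=\min\{b_a,\pi_a\}$, and that $a$ is dispatched exactly when $b_a<\pi_a$. In particular, all prices and import prices lie in the range where (4) applies.

Given the other bids, define the residual demand of $P_i$ for $p\in[0,M+1]$ by
$$\tilde q_i(p)=M\rho_i+\sum_ag_{ia}F\big(p,\min\{b_a,\pi_a\}\big).$$
Here $\pi_a$ is evaluated with price $p$ at $P_i$, and with every other incumbent's price equal to its bid.

**Proposition 3.2 (Residual demand).**

1. *If $P_i$ bids $p$ and is dispatched, it produces at most $\tilde q_i(p)$. Equality holds if all incumbents are dispatched.*
2. *The function $\tilde q_i$ is continuous and piecewise smooth. Away from its kinks,*
$$-\tilde q_i'\ge\rho_i+\frac{g_i}{10}\quad\text{if }\pi_a>b_a\text{ for some reserve }a\text{ of }P_i,$$
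$$-\tilde q_i'\le\rho_i-\frac{g_i}{10}\quad\text{if }\pi_a<b_a\text{ for both reserves }a\text{ of }P_i.$$
3. *If all incumbents bid in $[M-R,M]$, then $|\tilde q_i(b_i)/b_i-\rho_i|<g_i/10$.*

*Proof.* No price exceeds the corresponding bid, and the two agree at a dispatched plant. Part 1 follows because $\pi_a$ and $F(p,\cdot)$ are increasing.

For part 2, the term of rival $a$ has at most one kink. Where $\pi_a>b_a$, its slope is $-g_{ia}$ up to an error of $\theta g_{ia}$. Where $\pi_a<b_a$, implicit differentiation shows that $d\pi_a/dp$ is $g_{ia}/G_a$ times a factor in $[\frac{1-\theta}{1+\theta},\frac1{1-\theta}]$. The slope is then $-(g_{ia}-\Delta_{ia})$ up to an error of $5\theta g_{ia}$. Summing and using (7),
$$\Big|-\tilde q_i'-S_i-\sum_{a:\,\pi_a>b_a}\Delta_{ia}\Big|\le20\theta g_i\le\frac{g_i}{100}.$$
The sum is at least $g_i/3$ in the first case and at most $g_i/12$ in the second. Part 2 follows from $\frac13-\frac1{100}>\frac3{10}$ and $\frac1{12}+\frac1{100}<\frac1{10}$.

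For part 3, (8) and $b_a\ge M-1$ place every $\min\{b_a,\pi_a\}$ in $[M-R,M+R]$. Therefore
$$|\tilde q_i(b_i)-\rho_ib_i|\le\rho_iR+4g_i\cdot2R\le11Rg_i<(M-R)\frac{g_i}{10}\le b_i\frac{g_i}{10}.\qquad∎$$

The ratio of production to price thus lies strictly between the two slopes. This forces each incumbent to bid at the point where one of its own reserves is about to enter.

**Proposition 3.3 (Limit pricing).** *At every equilibrium, all incumbents are dispatched, their prices lie in $[M-R,M]$, and*
$$\max_{a\in\{A_i,A_i'\}}(\pi_a-c_a)=0\qquad\text{for all }i. \tag{9}$$

*Proof.* All prices are nonnegative by Proposition 2.1. An idle incumbent would have $p_i=0$ by Proposition 2.2, and hence $q_i\ge M\rho_i>0$, a contradiction. So all incumbents are dispatched. By continuity they remain dispatched after a small change of one bid. Thus $p_i$ is a local maximizer of $p\,\tilde q_i(p)$ on $[0,M+1]$. This has two consequences.

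(a) *If $\pi_a>c_a$ for a reserve $a$ of $P_i$, then $q_i\ge(\rho_i+g_i/10)p_i$.* Indeed, $a$ is dispatched by Proposition 2.2, so $\pi_a>b_a$. The claim is trivial if $p_i=0$. Otherwise it follows from Proposition 3.2(2), because a small decrease of the bid is not profitable.

(b) *If $\pi_a<c_a$ for both reserves of $P_i$, then $q_i\le(\rho_i-g_i/10)p_i$.* Indeed, both have $\pi_a<b_a$, and $p_i=\pi_{A'_i}<M$. A small increase of the bid is therefore allowed, and it is not profitable.

Suppose that the largest incumbent price $p_i$ exceeds $M$. Then (a) applies to $A'_i$ and gives $q_i\ge M\rho_i+12g_i$. But (7) and (8) give $q_i\le M\rho_i+4Rg_i$. So all incumbent prices are at most $M$.

Suppose next that the smallest incumbent price $p_i$ is below $M-R$. Then $F(M,p_i)<-1$, and $F(M,p_j)\le0$ for all $j$. At price $M$ the production of $A_i$ would be negative, so $\pi_{A_i}<M$. Also $\pi_{A'_i}<M$, and (b) applies. However, every rival's price is at least $p_i$, so $q_i\ge M\rho_i$. This contradicts (b).

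All incumbent prices thus lie in $[M-R,M]$. Proposition 3.2(3) now rules out the conclusions of both (a) and (b), which proves (9). ∎

We next solve (9). Define the *signal* of $P_i$ as
$$x_i=-F(M,p_i).$$
It is the energy that $P_i$ delivers, per unit of conductance, to a node with price $M$. The signal decreases strictly with $p_i$, and each value in $[0,1]$ corresponds to one price in $[M-R,M]$.

For $i\ge1$, the difference $\pi_a-c_a$ has the sign of the production of $a$ at price $M$. This production is $-g_ix_i$ for $A'_i$, and $g_i(\beta_i-x_i-\sum_jw_{ij}x_j)$ for $A_i$. Hence, for $i\ge1$, condition (9) is exactly the gate equation (5). The quadratic losses introduce no error in it.

For $i=0$, the reserve $A_0$ has net cost $M+2t$. Condition (9) gives $p_0=\min\{M,\hat p(t)\}$, where $F(M+2t,\hat p(t))=-1$. This equation fixes the ratio of the two unscaled prices, so $\hat p$ is affine and increasing. Write $x_0=\sigma(t)$, and define $t_1$ by $\hat p(t_1)=M$. Then $\sigma$ is continuous, decreases strictly from $1$ to $0$ on $[0,t_1]$, and vanishes afterwards. On $[0,t_1]$ we have $1-\sigma(t)=F(M,p_0)-F(M+2t,p_0)$, so (4) yields
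$$\tfrac13<t_1<0.51,\qquad t\le1-\sigma(t)\quad\text{for }t\in[0,t_1]. \tag{10}$$

**Proposition 3.4 (Existence).** *Let the incumbents bid the prices $p_i$ determined by $x_0=\sigma(t)$ and (5), and let the reserves bid their costs. If $c_B<p_s$, let the net bid of $B$ be the point $p^*$ of Proposition 3.1 for $(c_B,p_s)$. Otherwise let it be $c_B$. These bids form an equilibrium.*

*Proof.* By Proposition 3.2(3), $\tilde q_i(p_i)>0$ for every $i$. So the prices $p_i$ and $\min\{b_a,\pi_a\}$ solve (3), and they are the ISO response.

After a rival deviates, the incumbents' prices are still at most $p_i$. By (9), a reserve therefore stays idle whatever it bids. A net bid $b$ earns $B$ at most $g_B(b-c_B)F(b,p_s)_+$, and its present bid attains the maximum of this expression.

For an incumbent, put $\nu=q_i/p_i$. By (9), the first case of Proposition 3.2(2) holds for every $p>p_i$, and the second for every $p<p_i$. Since $|\nu-\rho_i|<g_i/10$, integration gives $\tilde q_i(p)\le q_i-\nu(p-p_i)$ for all admissible $p$. A deviation to $p$ thus earns at most $\big(\nu p(2p_i-p)\big)_+\le\nu p_i^2=p_iq_i$. ∎

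**Theorem 3.5 (Circuit simulation).** *For every $\Lambda=\delta t\ge0$, a circuit market has an equilibrium, and all its equilibria have the same outcome. This outcome is continuous in $\Lambda$. Its total emissions are*
$$Z(\Lambda)=g_B\,Y(M-1+t,\;p_s), \tag{11}$$
*where $p_s$ is the price with signal $\varphi(\sigma(t))$.*

*Proof.* Existence is Proposition 3.4. At any equilibrium, Proposition 3.3 determines the incumbents' prices and shows that all reserves are idle, with prices $\pi_a$.

If $p_s\le c_B=M-1+t$, then $B$ is idle and has price $p_s$. Otherwise it is dispatched, by Proposition 2.2. Small changes of its bid leave $P_s$ dispatched, so that bid locally maximizes $(p-c_B)F(p,p_s)$ and must equal $p^*$.

All prices are thus determined, and they are continuous in $t$. They determine the flows and productions continuously. Only $B$ emits, which gives (11). ∎

## 4 Sensitivity to the pollution cost

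Put $\bar\Lambda=\delta t_1$ and $\kappa=g_B/5=10^{-5}$. Neither depends on the circuit. Since $D=1$ and $z_B=1$, the quantity $Z$ is also the polluting production as a share of demand.

By (4), signal $1$ corresponds to a price of at most $M-1$. Signal $0$ corresponds to the price $M$, and $Y(M-1+t,M)>1/5$ for $t\le t_1$ by Proposition 3.1 and (10). Hence
$$
\begin{aligned}
Z(\delta t)&=0&&\text{if }\varphi(\sigma(t))=1\text{ or }t\ge1,\\
Z(\delta t)&\ge\kappa&&\text{if }\varphi(\sigma(t))=0\text{ and }t\le t_1.
\end{aligned}\tag{12}
$$

### 4.1 Sizing a circuit

Along a chain of gates with weight one, the second condition in (6) makes the sizes shrink geometrically. The third condition requires the last gate to be large. We reconcile the two by spreading each gate over many plants, so that each plant has little influence on the rivals it shares with later gates.

Call a circuit *simple* if every gate has the form $(\beta-x_j-wx_k)_+$ with $\beta,w\in[0,1]$, where $j=k$ is allowed. The operations
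$$\neg x=1-x,\qquad x\oplus wy=\min\{1,x+wy\}=\neg(1-x-wy)_+$$
take one and two simple gates, respectively.

**Proposition 4.1 (Amplification).** *From a simple circuit with $m$ gates one can construct, in polynomial time, a sized circuit with $O(m)$ gates and the same output. Its market has maximum degree at most $98$.*

*Proof.* First arrange that every value is read at most twice, counting multiplicity. To do so, replace a value $x$ that is read more often by a chain $x,\neg\neg x,\neg\neg\neg\neg x,\dots$ and let each reader use a different member. This leaves $m'=O(m)$ gates. Give each of them mass $\mu=1$.

Let $\ell$ be the least even integer with $2^\ell\ge m'+48$. Append $\ell$ successive negations of the output, with masses $2,4,\dots,2^\ell$. Now $\sum_kw_{kj}\mu_k\le2\mu_j$ for every gate $j$, and $\sum_kw_{k0}\mu_k\le2$.

Give the input size $48$ and the last gate size $2^\ell$. Replace every other gate $j$ by $48$ copies of size $\mu_j/48$. Replace each weight $w$ on such a gate by the weight $w/48$ on each of its copies. No value changes.

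For a copy $i$ of $j$ we get $\sum_kw_{ki}g_k\le2\mu_j/48=2g_i$. Each $w_{ki}$ is at most $1/24$, so $\sum_kw_{ki}^2g_k\le g_i/12$. For the input, the two sums are at most $2$ and $4=g_0/12$. The total size is at most $48+m'+2^{\ell+1}\le3\cdot2^\ell$. This proves (6). Finally, each gate reads at most $96$ values, and each value is read by at most $96$ gates. ∎

### 4.2 Shape of the emission curve

**Theorem 4.2 (Arbitrary emission curves).** *For every continuous $e:[0,\bar\Lambda]\to[0,\kappa]$ and every $\varepsilon>0$, there is a circuit market with $|Z(\Lambda)-e(\Lambda)|\le\varepsilon$ for all $\Lambda\in[0,\bar\Lambda]$.*

*Proof.* For $t\in[0,t_1]$, there is exactly one $p(t)\in[M-1+t,M]$ with $g_BY(M-1+t,p(t))=e(\delta t)$. It is continuous in $t$ by Proposition 3.1, and its signal lies in $[0,1]$. Since $\sigma:[0,t_1]\to[0,1]$ is a homeomorphism, this signal equals $\varphi^*(\sigma(t))$ for a continuous $\varphi^*:[0,1]\to[0,1]$.

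The right side of (11) is uniformly continuous in $t\in[0,t_1]$ and the signal. By Proposition 4.1, it therefore suffices to approximate $\varphi^*$ uniformly by simple circuits. We use the linear interpolants
$$\sum_{j=0}^{2^k}\varphi^*(a_j)H_j(x),\qquad a_j=j2^{-k},\qquad H_j(x)=(1-2^k|x-a_j|)_+ .$$
We have $|x-a|=(a-x)_+\oplus(1-a-\neg x)_+$. Applying $y\mapsto y\oplus y$ to $|x-a_j|$ a total of $k$ times and then negating gives $H_j$. All partial sums of the interpolant lie in $[0,1]$. They can thus be accumulated with $\oplus$, starting from $(0-x)_+=0$. ∎

Complicated curves do not require large networks. As in Telgarsky's work on deep neural networks [12], we iterate the tent map. Define
$$L^-(x)=(1-x-x)_+,\qquad L^+(x)=L^-(\neg x),\qquad T(x)=\big(1-L^-(x)-L^+(x)\big)_+ .$$
Then $T(x)=\min\{2x,2-2x\}$, and it takes four simple gates.

**Theorem 4.3 (Exponentially many breakpoints).** *For every $k\ge1$ there is a circuit market with $O(k)$ nodes and degree at most $98$, and there are pollution costs $0=\Lambda_0<\Lambda_1<\dots<\Lambda_{2^k}=\bar\Lambda$, such that $Z(\Lambda_j)=0$ for even $j$ and $Z(\Lambda_j)\ge\kappa$ for odd $j$.*

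*Proof.* Take $\varphi=\neg T^k$, where $T^k$ is the $k$-th iterate, and let $\Lambda_j=\delta\,\sigma^{-1}(1-j2^{-k})\in[0,\bar\Lambda]$. The value $\varphi(1-j2^{-k})$ is $1$ for even $j$ and $0$ for odd $j$. Apply Proposition 4.1 and (12). ∎

### 4.3 Computational complexity

For one given $\Lambda$, the equilibrium of a circuit market is obtained by a single pass through (5). The difficulty lies in choosing $\Lambda$. Let
$$\Lambda^*=\min\{\Lambda\ge0:\ Z(\Lambda)\le\kappa/2\}$$
be the least pollution cost that meets the target $\kappa/2$. It exists by continuity and (12).

We use the following theorem of Impagliazzo, Paturi and Zane [7]. Under the Exponential Time Hypothesis, 3-SAT with $v$ variables and $m$ clauses cannot be decided in time $2^{o(v+m)}$.

**Theorem 4.4 (Hardness of choosing the pollution cost).** *There is a constant $c>0$ such that the following tasks are NP-hard for circuit markets with rational data, $N$ nodes and degree at most $98$.*

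1. *Distinguish the case where $Z$ vanishes somewhere in $[0,\bar\Lambda]$ from the case where $Z\ge\kappa$ on all of $[0,\bar\Lambda]$.*
2. *Compute a number between $\Lambda^*$ and $2^{cN}\Lambda^*$.*
3. *Given that $Z(0)=0$, distinguish the case where $Z$ vanishes on $[0,\infty)$ from the case where $Z(\Lambda)\ge\kappa$ for some $\Lambda$.*

*Under the Exponential Time Hypothesis, none of them can be solved in time $2^{o(N)}$.*

*Proof.* Take a 3-SAT formula with $v$ variables and $m$ clauses. We may assume that the all-false assignment does not satisfy it. As in [11], we read an assignment from the digits of one real number. Put $k=v+m+2$, and from the input $x$ compute
$$y_1=\min\{1,2^k(1-x)\},\qquad y_{j+1}=T(y_j)\oplus T(y_j)=\min\{1,4y_j,4-4y_j\}.$$
The value $y_1$ takes one negation and $k$ doublings.

Give the $j$-th variable the value $L^+(y_j)\oplus L^+(y_j)$, and give its negated literal the value $L^-(y_j)\oplus L^-(y_j)$. Let $C_l$ be the $\oplus$-sum of the literal values in clause $l$, and set
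$$\varphi(x)=\neg(\neg C_1\oplus\dots\oplus\neg C_m).$$
This is a simple circuit with $O(v+m)$ gates. By Proposition 4.1, its market has $N\le(v+m)/c$ nodes for an absolute constant $c>0$.

For any $x$, declare variable $j$ true when $y_j>1/2$. Every false literal then has value $0$. So $\varphi(x)=0$ whenever this assignment violates a clause. In particular $\varphi(1)=0$, because $x=1$ gives $y_j=0$ for all $j$. If the formula is unsatisfiable, then $\varphi\equiv0$. By (12) and (10), $Z\ge\kappa$ on $[0,\bar\Lambda]$ and $\Lambda^*>\delta/3$.

Suppose instead that there is a satisfying assignment. The map $y_j\mapsto y_{j+1}$ sends each of $[0,\frac14]$ and $[\frac34,1]$ onto $[0,1]$. Working backwards, choose $y_1$ so that $y_j\in[\frac34,1]$ for true variables and $y_j\in[0,\frac14]$ for false ones. Every true literal then has value $1$, so $\varphi(x)=1$ at $x=1-2^{-k}y_1$. By (10) and (12), $Z$ vanishes at some $\Lambda\le2^{-k}\delta$. Hence $2^{cN}\Lambda^*\le\delta/4$.

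This proves the hardness of tasks 1 and 2. For task 3, use the circuit $\neg\varphi$. Its market has $Z(0)=0$. By (12), it has $Z\equiv0$ if the formula is unsatisfiable, and $Z\ge\kappa$ somewhere otherwise. In all three reductions $N=O(v+m)$, which gives the last statement. ∎

## 5 Size of a rebound

We now ask how much clean production a higher pollution cost can displace from a market that does not pollute. We return to the units of Section 2. The upper bound adapts to networks the classical fact that a monopolist with concave demand sells at least half of the competitive quantity (see [10]).

**Theorem 5.1 (Clean production after a tax increase).** *Consider a market as in Section 2 that has an equilibrium without emissions at pollution cost $\Lambda_0$. Let $\Lambda\ge\Lambda_0$, and take an equilibrium at $\Lambda$ in which all nodal prices are at most $(1+\eta)\min_n\hat\alpha_n$. Then the clean plants produce at least*
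$$\frac{D}{1+(1+\eta)^4}.$$

*Proof.* Let $(q^\circ,\lambda^\circ)$ be the response to truthful bids at $\Lambda_0$. The prices $\lambda^0$ of the emission-free equilibrium satisfy $\lambda^0\ge\lambda^\circ$. Suppose that a polluting plant $n$ had $q^\circ_n>0$. Then $\lambda_n^\circ$ is its net cost, and Proposition 2.2 gives $\lambda^0_n=\lambda^\circ_n$. It follows that $Q_n(\lambda^0)\ge Q_n(\lambda^\circ)>0$, a contradiction. So the clean plants produce at least $D$ in $q^\circ$. It suffices to show that each of them keeps the stated fraction of $q_n^\circ$.

Fix a clean plant $n$ with $q^\circ_n>0$. Let $b_n$ and $q_n$ be its bid and production in the equilibrium at $\Lambda$. Let $\tilde q(b)$ and $\lambda(b)$ be its production and the price vector when it bids $b$ instead. By monotonicity, $\lambda(c_n)\ge\lambda^\circ$, with equality at $n$. Thus $\tilde q(c_n)\ge q^\circ_n>0$.

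By continuity the plant can earn a positive utility, so $b_n>c_n$ and $q_n>0$. It is dispatched at every bid $b\in[c_n,b_n]$, since otherwise $\lambda(b)$ would also solve (3) for the bid $b_n$. On this interval $\lambda_n(b)=b$, and all prices lie between $\min_m\hat\alpha_m$ and $(1+\eta)\min_m\hat\alpha_m$.

The function $\lambda(b)$ is Lipschitz. At an interior point where it is differentiable, put
$$u_m=\frac{d\log\lambda_m}{d\log b},\qquad W(b)=\{m\ne n:\lambda_m(b)=b_m\}.$$
Then $u_n=1$ and $u=0$ on $W(b)$. At every other node, $Q_m$ vanishes for bids near $b$. Differentiation gives
$$\lambda_m\frac{dQ_m}{d\log b}=\sum_{l\sim m}\omega_{ml}(u_l-u_m),\qquad \omega_{ml}=\frac1{2r_{ml}}\cdot\frac{2\lambda_m\lambda_l}{\lambda_m+\lambda_l}\cdot\frac{4\lambda_m\lambda_l}{(\lambda_m+\lambda_l)^2}.$$
So $u$ is harmonic outside $W(b)\cup\{n\}$ for the symmetric weights $\omega$. By the Dirichlet principle,
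$$-b^2\tilde q'(b)=\min\Big\{\sum_{\text{lines }ml}\omega_{ml}(\xi_m-\xi_l)^2:\ \xi_n=1,\ \xi=0\text{ on }W(b)\Big\}.$$
The set $W(b)$ grows with $b$. Each weight, and also $b^2$, varies by a factor of at most $(1+\eta)^2$ over the interval. Therefore, for points of differentiability $b<b'$,
$$-\tilde q'(b)\le(1+\eta)^4\,\big(-\tilde q'(b')\big). \tag{13}$$

Lowering the equilibrium bid by a small $h>0$ is not profitable, so
$$\frac{\tilde q(b_n-h)-q_n}{h}\le\frac{\tilde q(b_n-h)}{b_n-c_n}.$$
Average (13) over $b'\in[b_n-h,b_n]$ and let $h\to0$. This gives $-\tilde q'(b)\le(1+\eta)^4q_n/(b_n-c_n)$ almost everywhere. Integrating over $[c_n,b_n]$ yields $q_n^\circ-q_n\le(1+\eta)^4q_n$, as required. ∎

As $\eta\to0$ the guarantee tends to $D/2$. Three nodes suffice to show that this constant cannot be improved.

**Example 5.2.** Fix $\varepsilon\in(0,\frac1{10}]$, and use the units of Section 3.1 with $\theta\le\varepsilon/2$. The network is a path $A-P-B$, with conductance $2/\varepsilon$ on $AP$ and $1$ on $PB$. The bid cap is $1+3\varepsilon$.

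| Node | True cost | Pollution factor | Demand |
|---|---|---|---|
| $A$ | $\varepsilon$ | $1$ | $0$ |
| $P$ | $0$ | $0$ | $0$ |
| $B$ | $1+2\varepsilon$ | $\varepsilon$ | $1$ |

When $P$ has price $p$, the import prices are $\pi_A=p$ and $\pi_B\le p+1+\varepsilon$. If $B$ is idle, then $P$ sends it a fixed quantity $q^*\in[1,1+\varepsilon]$, which includes the loss. So a bid $p$ gives $P$ the positive part of
$$\frac2\varepsilon F(p,\min\{b_A,p\})+\min\{q^*,F(p,b_B)\}.$$
This is positive for small $p$, so $P$ is dispatched in every equilibrium.

*Without a pollution cost, no equilibrium pollutes.* Suppose that $p>\varepsilon$ at an equilibrium. Then $A$ is dispatched by Proposition 2.2, so near $p$ the production of $P$ falls at a rate of at least $2(1-\theta)/\varepsilon$. Optimality requires $q_P\ge2(1-\theta)>q^*$, which is impossible. Hence $p\le\varepsilon$, and both polluting plants are idle.

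An equilibrium exists, in which $P$ bids $\varepsilon$ and the others bid their costs. A lower bid leaves the production of $P$ unchanged. A higher one reduces it at a rate above $q^*/\varepsilon$. The other two plants are idle whatever they bid.

*At $t=2$, every equilibrium has clean production at most $\frac12+3\varepsilon$.* Now the net cost of $A$ exceeds every bid of $P$, and $b_B\in[1+4\varepsilon,1+5\varepsilon]$. By Proposition 3.1, the maximizer $p$ of $pF(p,b_B)$ satisfies
$$F(p,b_B)=Y(0,b_B)\le\tfrac12+3\varepsilon<q^*,\qquad p<1 .$$
It is therefore the unique best response of $P$.

An equilibrium exists here too, with $B$ bidding the cap and $P$ responding optimally. Losses are nonnegative, so $B$ produces at least $\frac12-3\varepsilon\ge\frac15$ at each of its admissible bids. Its margin is at most $\varepsilon$, so by (4) its utility increases with its bid.

All unscaled prices in this example lie in $[1,1+2\delta]$, so Theorem 5.1 applies with $\eta=2\delta$.

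## 6 Conclusions and future work

The monotone response to the pollution cost seen in the experiments of [1] does not extend to general networks, even when the equilibrium outcome is unique and continuous and losses are small. A method that lists the changes in the set of dispatched plants may have exponentially many to list. Under the Exponential Time Hypothesis, no method finds the least sufficient pollution cost in subexponential time, although the search is over a single number.

Several questions remain open. We do not know the largest share of demand for which Theorem 4.2 holds. Our networks contain many cycles, and the complexity of the problem on radial networks is unknown. It would also be useful to find checkable conditions on a network that exclude limit pricing and guarantee that emissions decrease.

## References

[1] L. Brotcorne, G. Guillot, A. Jofré, B. Vera. Strategic pricing in electricity markets with pollution constraints. arXiv:2609.19968, 2026.

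[2] E. Cumbul, G. Virág. Multilateral limit pricing in price-setting games. *Games and Economic Behavior* 111 (2018), 250–273.

[3] C. Daskalakis, P. W. Goldberg, C. H. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM Journal on Computing* 39 (2009), 195–259.

[4] G. Debreu. Excess demand functions. *Journal of Mathematical Economics* 1 (1974), 15–21.

[5] A. Downward. Carbon charges in electricity markets with strategic behavior and transmission. *The Energy Journal* 31(4) (2010), 159–166.

[6] J. F. Escobar, A. Jofré. Monopolistic competition in electricity networks with resistance losses. *Economic Theory* 44 (2010), 101–121.

[7] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63 (2001), 512–530.

[8] G. Leslie. Tax induced emissions? Estimating short-run emission impacts from carbon taxation under different market structures. *Journal of Public Economics* 167 (2018), 220–239.

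[9] D. Levin. Taxation within Cournot oligopoly. *Journal of Public Economics* 27 (1985), 281–290.

[10] D. A. Malueg. Monopoly output and welfare: the role of curvature of the demand function. *Journal of Economic Education* 25 (1994), 235–250.

[11] N. Sugishita, M. Carvalho. Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126, 2025.

[12] M. Telgarsky. Benefits of depth in neural networks. *Proceedings of the 29th Conference on Learning Theory*, 2016, 1517–1539.
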